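# The Last Eviction: A Counting Proof that MRD Caching Is Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Caerus framework trains temporal graph neural networks with a bounded cache of embeddings. Its central theorem says that the minimum reuse distance (MRD) policy maximizes the number of cache hits. The original proof, like the standard proofs for Belady's MIN rule, follows two caches step by step and maintains a relation between them. This paper gives a proof that needs no such relation. Cut the input at the last moment when MRD discards a node that is still needed. After the cut, MRD meets an elementary upper bound that holds for every policy, and the same reasoning applies to the part before the cut. The proof uses no outside result and covers arbitrary batches, initial caches and tie-breaking. Changing its last step proves the optimality of MIN as well.

## 1 INTRODUCTION

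Temporal graph neural networks compute embeddings of the same nodes many times. Caerus [1] saves part of this work by caching up to $m$ embeddings between training batches. The batches are known in advance, so its MRD policy can keep the embeddings that will be reused soonest. Theorem 3 of [1] states that no policy obtains more hits. That theorem is the subject of this paper. The approximation and convergence bounds of [1] are separate results and are not treated here.

MRD is a batched relative of Belady's MIN rule [3, 10]. The usual optimality proofs for such rules rest on one of two devices.

- **Exchange.** A competing schedule is rewritten, one decision at a time, until it agrees with the greedy one [8]. Each rewrite must be followed into the future to check that it loses nothing.
- **Stepwise comparison.** A potential or invariant is carried through every request [9, 14, 15]. In [1], this takes a dynamic programming value function, a distance between caches defined by minimizing over bijections, and four cases for the change in that distance.

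The proof below uses neither. In any window of consecutive batches, a hit is either on a node that has already appeared in the window, or on one of the at most $m$ nodes cached when the window began. This bound is familiar [12]. The point is that MRD's own evictions divide the input into windows on each of which no policy can do better.

This paper provides:

- a complete proof of the optimality of MRD, consisting of one extremal choice and one count;
- from the same count, a certificate of optimality and a proof for classical paging.

Section 2 fixes the model, Section 3 gives the proof, and Section 4 draws the consequences. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 BACKGROUND

### 2.1 Cache Replacement Problem

**Problem Setup.** Batch $t\in\{1,\dots,T\}$ has a finite set $B_t$ of target nodes and a finite set $O_t$ of out-of-batch neighbors, disjoint from $B_t$. A node *appears* in batch $t$ if it lies in $B_t\cup O_t$. A *request* is a pair $(v,t)$ with $v\in O_t$. Embeddings of targets are always computed afresh, and that of a requested node is computed unless it is cached. Every node that appears can therefore be cached afterwards. A cached embedding is identified with its node.

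**Definition 1 (Cache Plan).** Fix an integer $m\ge0$ and an initial cache $M_0$ with $|M_0|\le m$. A *plan* is a sequence $M_0,M_1,\dots,M_T$ with

$$M_t\subseteq M_{t-1}\cup B_t\cup O_t,\qquad |M_t|\le m\qquad(1\le t\le T).\tag{1}$$

The plan *hits* the request $(v,t)$ if $v\in M_{t-1}$. The nodes of $M_{t-1}\cup B_t\cup O_t$ are its *candidates* at $t$. It *drops* at $t$ the candidates that are not in $M_t$.

The problem is to maximize the number of hits. This is Definition 2 of [1] with unit storage costs, which is the setting of Theorem 3 there.

### 2.2 Minimum Reuse Distance Algorithm

**Definition 2 (Reuse Distance).** If the next appearance of $v$ after batch $t$ is a request $(v,j)$, put $\Delta(v,t)=j-t$. If $v$ next appears as a target, or never appears again, put $\Delta(v,t)=\infty$.

This merges Definitions 3 and 4 of [1]. Their "latest" batch is read as the nearest future one, as the accompanying text requires.

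At each $t$, MRD keeps the $m$ candidates with the smallest $\Delta(\cdot,t)$, or all candidates if there are fewer than $m$. Ties are broken arbitrarily. In particular:

$$\text{if MRD drops } v \text{ at } t, \text{ then } |M_t|=m \text{ and } \Delta(u,t)\le\Delta(v,t) \text{ for all } u\in M_t.\tag{2}$$

## 3 PROOF OF OPTIMALITY

Let $M$ be any plan produced by MRD. The *window* $(p,n]$ consists of batches $p+1,\dots,n$. A request in a window is a *repeat request* if its node appears in an earlier batch of that window, and a *first request* otherwise.

**Lemma 1.** *For each $n\in\{1,\dots,T\}$ there is $p\in\{0,\dots,n-1\}$ such that no plan has more hits than $M$ in $(p,n]$.*

*Proof.* Let $D_t=\{v: t+\Delta(v,t)\le n\}$, and call these nodes *due* at $t$. Let $p$ be the last batch before $n$ at which MRD drops a due node, or $p=0$ if there is none.

A due node remains due until its next appearance, and MRD drops no due node after $p$. Hence:

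$$\text{if } t\ge p \text{ and } v\in M_t\cap D_t, \text{ then the next appearance of } v \text{ after } t \text{ is a hit of } M \text{ in } (p,n].\tag{3}$$

Compare $M$ with an arbitrary plan $M'$ on the window $(p,n]$.

*Repeat requests.* Let $(v,j)$ be one, and let $s>p$ be the last batch before $j$ in which $v$ appears. At $s$, the node $v$ is a due candidate, so it is not dropped. By (3), $M$ hits $(v,j)$. Thus $M$ hits every repeat request.

*First requests.* These are the next appearances after $p$ of the nodes of $D_p$, one for each node. By (1), a node can enter a cache only when it appears, so $M'$ hits at most $|M'_p\cap D_p|$ of them. By (3), $M$ hits at least $|M_p\cap D_p|$ of them. It remains to check that

$$|M_p\cap D_p|\ \ge\ |M'_p\cap D_p|.\tag{4}$$

If $p=0$, the two caches are equal. If $p>0$, MRD drops a due node at $p$, so by (2) the cache $M_p$ consists of $m$ due nodes, while $|M'_p|\le m$. ∎

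**Theorem 2 (Theorem 3 of [1]).** *For every batch sequence, cache limit, initial cache and tie-breaking, MRD has at least as many hits as any plan.*

*Proof.* Apply Lemma 1 with $n=T$, then with $n$ equal to the resulting $p$, and continue until $p=0$. The windows obtained partition the batches, and in none of them does any plan have more hits than $M$. ∎

Only the meaning of "due" changes from one window to the next. The plan $M$ and the reuse distances stay fixed, so MRD is never rerun on a shortened input.

*Example 1.* Table 1 shows a run with $m=2$ and $M_0=\emptyset$.

**Table 1: A run of MRD.**

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $B_t$ | $a,b,c$ | $d$ | $b$ | $e$ | $a$ |
| $O_t$ | none | $a,b$ | $a,c$ | $b$ | $c,d,e$ |
| Hits | 0 | 2 | 1 | 1 | 2 |
| $M_t$ | $a,b$ | $a,d$ | $b,c$ | $c,e$ | $c,e$ |

For $n=5$, the last due node dropped is $d$, at $p=3$. For $n=3$, it is $c$, at $p=1$. Each of the windows $(1,3]$ and $(3,5]$ has one repeat request, so no plan has more than $1+m=3$ hits in it. MRD has three in each, and batch 1 has no requests.

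## 4 FURTHER GUARANTEES

Nothing in this section is needed for Theorem 2.

### 4.1 Optimality Certificate

For $p>0$, let $\beta(p,n)$ be $m$ plus the number of repeat requests in $(p,n]$. Let $\beta(0,n)$ be the number of requests in $(0,n]$ that are repeat requests or whose node lies in $M_0$.

**Corollary 3.** *For $T\ge1$, the maximum number of hits equals*

$$\min\ \sum_{i=1}^{r}\beta(p_{i-1},p_i),$$

*where the minimum is over all $r\ge1$ and all integers $0=p_0<p_1<\dots<p_r=T$.*

*Proof.* In any window $(p,n]$, a plan can hit a first request only if it holds that node at $p$. It therefore has at most $\beta(p,n)$ hits there. In the windows chosen in Theorem 2, MRD hits all repeat requests. It also hits $m$ first requests if $p>0$, and all first requests for nodes of $M_0$ if $p=0$. So it attains $\beta$ in each of them. ∎

**Implication.** A list of cut points proves that a hit count cannot be improved. Checking it involves no reuse distances and no simulation of other plans.

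### 4.2 Classical Paging

Caerus may decline to cache a node that it has just computed, whereas classical paging must admit the requested page. To cover both, fix sets $K_t\subseteq B_t\cup O_t$ with $|K_t|\le m$, and call a plan *admissible* if $K_t\subseteq M_t$ for all $t\ge1$. The *greedy plan* keeps $K_t$ and fills the other slots, as far as possible, with the remaining candidates of smallest reuse distance.

**Theorem 4.** *The greedy plan maximizes the number of hits among admissible plans.*

*Proof.* Section 3 uses the eviction rule only to check (4) when $p>0$. If the greedy plan drops a due node at $p$, then $M_p\setminus K_p$ consists of $m-|K_p|$ due nodes. Every admissible $M'$ therefore satisfies

$$|M'_p\cap D_p|\le |K_p\cap D_p|+m-|K_p|=|M_p\cap D_p|.$$

The rest of the proof is unchanged. ∎

**Implication.** Take $B_t=\emptyset$ and $K_t=O_t$. When each $O_t$ is a single page, Theorem 4 is the optimality of MIN for demand paging [3, 10]. For larger sets, the greedy plan is the "keep tool needed soonest" rule of Tang and Denardo [13].

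**Prefetching.** In these two problems one may also allow unrequested pages to be loaded, and count loads instead of misses. The greedy plan remains optimal, by the following standard reduction.

Let $S_0=M_0,S_1,\dots,S_T$ satisfy $O_t\subseteq S_t$ and $|S_t|\le m$. Then $M'_0=M_0$ and $M'_t=S_t\cap(M'_{t-1}\cup O_t)$ define an admissible plan. Suppose it misses $(v,j)$. Let $s$ be the previous appearance of $v$, or $0$ if there is none. If $v$ belonged to all of $S_s,\dots,S_{j-1}$, it would belong to $M'_{j-1}$. Since $v\in S_j$, the schedule $S$ must load $v$ during $(s,j]$.

Distinct misses give distinct loads, so $S$ has at least as many loads as $M'$ has misses. The greedy plan has no more misses than $M'$, and it loads exactly on its misses. This also answers a question about expert caching in [2, Appendix B], although the answer already follows from [13].

## 5 RELATED WORK

**Short Proofs for MIN.** Optimal offline replacement goes back to Belady [3] and Mattson et al. [10]. A textbook exchange proof appears in [8]. Van Roy [14] gave a short dynamic programming proof, which [1] adapts, and Vogler [15] gave one by amortized simulation. Lee, Michaud, Sim and Nyang [9] present their proof as simpler than both, and it is the most recent such simplification that I know. Table 2 lists what each argument has to establish. The entry for [9] rests on its abstract, and the entry for [15] on my recollection.

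**Table 2: The main step of each optimality proof.**

| Proof | What must be shown |
|---|---|
| Exchange [8] | A schedule can be changed to agree with one more greedy decision at no extra cost |
| Van Roy [14], Caerus [1] | A distance between caches bounds their difference in optimal value at every step |
| Vogler [15] | An amortized simulation between two runs survives every request |
| Lee et al. [9] | An invariant is maintained through an incremental procedure |
| This paper | At the last drop of a due node, the cache is full of due nodes |

The simplification is that the competing plan is never modified or tracked. It enters the proof only through the constraints (1). There is consequently no relation between two caches to devise, and no case analysis over which of them hits or what each evicts. Batches and target nodes need no separate treatment or reduction to single requests.

**Window Bounds.** Bounding the optimum on a segment by the cache size is a standard idea in competitive paging [12] and I/O complexity [7], and I take it from there. That MIN is optimal on every prefix is also known; see, for example, [11, Section 2.2]. The contribution here is the choice of windows in Lemma 1, which makes the bound exact. I have not seen the theorem proved this way.

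**Interval Formulations.** Offline caching can be written as packing the intervals between successive uses of an item under a capacity constraint [4]. Greedy algorithms solve the unweighted packing problem [5, 6]. That route needs both the reduction and an optimality proof for the interval algorithm. Corollary 3 is a form of linear programming duality for the packing problem, and I do not claim the formula as new. In spirit, the proof resembles Gallai's classical argument that certifies a greedy family of disjoint intervals by a set of piercing points.

## 6 CONCLUSION

When MRD last discards a node that is still needed, its cache is full of nodes that will all be hit, and every node that appears afterwards is kept for as long as it is needed. No policy can do better on that final window. Repeating this observation on the earlier batches proves the optimality theorem of Caerus in full, and the same argument proves the optimality of MIN.
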